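# Uniqueness of the accessible cluster in the symmetric binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Very different training procedures seem to end in the same connected region of a neural network's landscape. For binary perceptrons, where nearly all solutions are isolated, statistical physics predicts a rare connected structure that hosts the dense regions and breaks apart when learning becomes hard. We identify such a structure in the symmetric binary perceptron and prove that it does not depend on the algorithm. Below a density $\alpha_*$, given by a scalar control problem, one cluster, connected by single spin flips, contains the output of every stable algorithm that succeeds with some margin to spare. This cluster can be reached in polynomial time. It contains ultra-dense regions, and arbitrarily large sets of nearly equidistant solutions at every distance up to $1/2$. It is singled out by its Borsuk–Ulam index. Above $\alpha_*$ all clusters have bounded index, and stable algorithms cannot succeed with high probability.

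## I. Introduction

The symmetric binary perceptron [1] is a simple model in which typical solutions say little about learning. Its capacity is known exactly, and below capacity almost all solutions are isolated [2]. Efficient algorithms nevertheless succeed at positive density. The explanation proposed in ref. [3] is that they reach rare regions of high local entropy.

Baldassi, Della Vecchia, Lucibello and Zecchina [4] probed these regions through multiplets, that is, sets of solutions at a common pairwise distance. They conjectured that at low density the ultra-dense regions belong to a large connected structure, which fragments at higher density. They left open its geometry and its accessibility to algorithms. A single structure shared by all algorithms would be a discrete counterpart of the mode connectivity observed in deep networks [5].

Abbe, Li and Sly [6] constructed a cluster of full diameter at sufficiently small density, and showed that a multiscale majority algorithm finds it. They asked whether such a "wide web" is unique, whether it is the same for all algorithms, and whether it disappears at the algorithmic threshold. Forbidden multiplets were shown to obstruct stable algorithms in ref. [7]. Atypical solutions, paths and multiplets were studied further, largely by physics methods, in refs. [8]. Huang, Sellke and Sun [9] characterized the reach of Lipschitz algorithms by a stochastic control problem, and Zhang and Sun [10] computed the corresponding capacity of the standard binary perceptron. To our knowledge, none of these works shows that the outputs of two arbitrary stable algorithms can be joined inside the solution space.

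Here we prove that they can, at every density below the algorithmic threshold. The idea is to measure the width of a cluster in many dimensions. A cluster of full diameter contains an antipodally symmetric loop. A stable algorithm produces symmetric spheres of every fixed dimension, and we show that all objects of this kind are connected to each other. This answers the three questions of ref. [6] for stable algorithms and for this notion of width, with an arbitrarily small slack in the margin.

Sec. II gives the definitions and the theorem. In sec. III we use Morse theory to extract a rounding strategy from any set of large index. In sec. IV we show that such strategies can be run from arbitrary points and deformed into each other, which gives uniqueness. In sec. V we treat algorithms and finish the proof. The technical estimates are in the appendices.

## II. The accessible cluster

### A. Model definition

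Let $\xi$ be an $M\times N$ matrix of independent $\mathcal N(0,1/N)$ entries, with $M=\alpha N$ (we ignore integer parts). With $I_K=[-K,K]$, the solution set is
$$S_K=\{w\in\{\pm1\}^N:\ \xi w\in I_K^M\}.$$
A *cluster* is a connected component of $S_K$ under single spin flips. We write w.h.p. for probability tending to one as $N\to\infty$.

For $v$ in either $\mathbb R^N$ or $\mathbb R^M$, put $\|v\|_N=\|v\|_2/\sqrt N$ and $\bar v=N^{-1}\sum_i v_i$. Distances between real vectors refer to $\|\cdot\|_N$. Products of vectors are entrywise, and clip denotes entrywise projection onto $[-1,1]$. Define
$$\mathcal E_K(m)=\operatorname{dist}(m,\{\pm1\}^N)+\operatorname{dist}(\xi m,I_K^M),\qquad P_K=\{m\in[-1,1]^N:\xi m\in I_K^M\}.$$
Unless stated otherwise, constants $C,c>0$ depend only on $\alpha$ and on the values of $K$ in use. We always assume the bounds
$$\|\xi\|_{\rm op}\le C,\quad \max_{\mu,i}|\xi_{\mu i}|\le N^{-2/5},\quad \max_\mu\sum_i\xi_{\mu i}^4\le\frac4N,\quad \min_i\sum_\mu|\xi_{\mu i}|\ge\frac{M}{2\sqrt N},\tag{1}$$
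which hold w.h.p. In particular $\mathcal E_K$ is $C$-Lipschitz.

### B. Index of a cluster and stable algorithms

Let $Q_K$ be the union of the faces of $[-1,1]^N$ whose vertices all lie in $S_K$. Its components correspond to the clusters. A face of $Q_K$ with free coordinates $J$ satisfies $\sum_{i\in J}|\xi_{\mu i}|\le K$ for every $\mu$. Summing over $\mu$ gives $|J|\le2K\sqrt N$. Hence $\mathcal E_K=o(1)$ on $Q_K$.

The *index* of a compact set $X=-X$ avoiding the origin is the least $k$ for which there is an odd continuous map $X\to\mathbb S^k$. Passing to an odd continuous image cannot decrease it, and $\operatorname{ind}\mathbb S^k=k$ by the Borsuk–Ulam theorem. The index of a cluster $\mathcal C$ is that of the union of the faces with vertices in $\mathcal C\cup-\mathcal C$. It is at least one exactly when $\mathcal C$ has diameter $N$.

An algorithm is a map $\mathcal A(\xi)\in[-1,1]^N$, possibly using an independent seed. Let $\xi^\rho$ be a copy of $\xi$ with entrywise correlation $\rho$. We call $\mathcal A$ *$\epsilon$-stable* if, using the same seed twice,
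$$\limsup_{N\to\infty}\mathbb P\big[\|\mathcal A(\xi)-\mathcal A(\xi^\rho)\|_N>\epsilon\big]=o\big((1-\rho)^j\big)\quad\text{as }\rho\uparrow1,\text{ for every }j.\tag{2}$$
This includes the stable algorithms of ref. [7] with vanishing probability of instability, up to a factor two in $\epsilon$. After clipping, it also includes maps that are $O(1)$-Lipschitz in $\sqrt N\xi$, by the Poincaré inequality and concentration. It includes polynomials of bounded degree with $\mathbb E\|\mathcal A\|_N^2=O(1)$ as well, by hypercontractivity.

### C. The threshold and the main result

Let $W$ be a Brownian motion on $[0,1]$, and let $\omega$ be an independent uniform label known at time zero. A *control* is a pair of progressively measurable processes $a_t\ge0$ and $b_t$, with $\mathbb Ea_t^2=1$ and $\alpha\,\mathbb Eb_t^2\le1$. Its *loss* is
$$\big\||U|-1\big\|_{L^2}+\sqrt\alpha\,\big\|(|V|-K)_+\big\|_{L^2},\qquad U=\int_0^1a_t\,dW_t,\quad V=\int_0^1(1+b_t\,\mathbb Ea_t)\,dW_t.\tag{3}$$
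Here $U$ models a weight and $V$ an entry of $\xi w$. Let $K_*(\alpha)$ be the infimum of the $K$ for which the loss can be made arbitrarily small.

This control problem is not new. It is a drift-free version of the one in ref. [9], and a two-sided analogue of the continuation test of ref. [10]. Appendix E shows that $K_*$ is an increasing bijection of $(0,\infty)$. We denote its inverse by $\alpha_*(K)$. The proofs use only the equivalent conditions $K>K_*$ and $K<K_*$.

**Theorem.** *If $\alpha<\alpha_*(K)$, there is a cluster $\mathcal W$ of $S_K$, determined by $\xi$, with the following properties.*

*(a) For every $K'<K$ there is $\epsilon>0$ such that any $\epsilon$-stable algorithm with output in $S_{K'}$ w.h.p. has output in $\mathcal W$ w.h.p.*

*(b) The index of $\mathcal W$ tends to infinity in probability. For every $K'<K$ there is a constant $k$ such that w.h.p. all clusters of $S_{K'}$ of index at least $k$ lie in $\mathcal W$.*

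*(c) There is $K_0<K$ such that, for every $\epsilon>0$, an $\epsilon$-stable polynomial-time algorithm finds a point of $\mathcal W\cap S_{K_0}$ w.h.p.*

*(d) For every $y$ and $x\in(0,1/2]$, w.h.p. $\mathcal W$ contains $y$ points at pairwise Hamming distances $xN+o(N)$.*

*(e) For every $K'<K$ and all small $r>0$, w.h.p. $\mathcal W$ occupies a fraction at least $\exp(-Ne^{-c/r})$ of every Hamming ball of radius $rN$ centered in $\mathcal W\cap S_{K'}$.*

*If $\alpha>\alpha_*(K)$, there are $k$ and $\epsilon>0$ such that $\operatorname{ind}Q_K<k$ w.h.p., and no $\epsilon$-stable algorithm finds a solution w.h.p.*

Property (e) is ultra-density in the sense of ref. [4], with all the counted solutions lying in one cluster.

## III. Sets of large index

### A. A martingale from Morse theory

Call $e_1,\dots,e_p$ a *frame* if these vectors are orthonormal for $\|\cdot\|_N$. The convex hull of the matrices $p^{-1}\sum_je_je_j^T$ is
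$$\mathcal F_p=\{\Sigma:\ \operatorname{tr}\Sigma=N,\ 0\preceq\Sigma\preceq(N/p)I\}.$$
The first lemma does not involve the perceptron. It combines the Morse theory of $p$-convex functions [11] with the controlled martingales used to represent geometric flows [12].

**Lemma 1.** *If $X\subset\mathbb R^N$ has index at least $p$, there are a continuous martingale $m(t)$ and an integrable stopping time $T$ such that*
$$m(0)=0,\qquad d\langle m\rangle_t=\Sigma_t\,dt\ \text{ with }\ \Sigma_t\in\mathcal F_p,\qquad m(T)\in X.$$

*Proof.* A step of length $r$ chooses a frame and adds one of the $2p$ vectors $\pm re_j$ uniformly at random. Consider walks that choose their frames and their stopping time adaptively, and take a bounded number of steps. Let $u_r(x)$ be the infimum, over walks from $x$, of the root mean square distance from the endpoint to $X$. This function is even, is 1-Lipschitz and vanishes on $X$. Concatenating walks gives, for every frame,
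$$u_r(x)^2\le\frac1{2p}\sum_{j,\pm}u_r(x\pm re_j)^2.\tag{4}$$

Suppose that $u_r(0)^2\ge4\lambda>0$ along a sequence $r\to0$. Convolve $u_r^2$ with a smooth radial density supported in the ball of radius $\eta$, add $\eta\|x\|_N^2$, and call the result $f$. For a small $\eta$ independent of $r$, we have $f<\lambda$ on $X$ and $f(0)>3\lambda$.

The set $\{f\le3\lambda\}$ lies in a fixed ball, on which the third derivatives of $f$ are bounded uniformly in $r$. Convolution preserves eq. (4). For small $r$, Taylor expansion therefore gives $\sum_j\nabla^2f(e_j,e_j)>0$ on this ball, for every frame. So the Hessian has at most $p-1$ nonpositive eigenvalues there.

Pass to the manifold $(\mathbb R^N\setminus\{0\})/\pm$, and perturb $f$ slightly in $C^2$ to a Morse function. A regular sublevel set at a level near $2\lambda$ is compact and contains $X/\pm$. Its critical points have Morse index at most $p-1$, so it has the homotopy type of a CW complex of dimension at most $p-1$. By cellular approximation, its double cover is pulled back from $\mathbb S^{p-1}\to\mathbb{RP}^{p-1}$. This gives an odd map $X\to\mathbb S^{p-1}$, a contradiction.

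Thus $u_r(0)\to0$. Take nearly optimal walks, assign time $r^2$ to each step, and continue them arbitrarily after their stopping times $T_r$. The expectations $\mathbb ET_r=\mathbb E\|m(T_r)\|_N^2$ are bounded. The walks, their brackets and the times $T_r$ are therefore jointly tight.

Any limit is a continuous martingale in the filtration generated by itself, its bracket and $T\wedge t$. The bracket has derivative in $\mathcal F_p$, because that set is compact and convex. Finally $m(T)\in X$, and $\mathbb ET<\infty$ by Fatou's lemma. ∎

### B. Multiplets

**Corollary 1.** *Let $q\ge0$. If $X\subset\{q<\|m\|_N^2\le1\}$ has index at least $p$, it contains $y$ points whose pairwise overlaps $m\cdot m'/N$ are within $y/\sqrt p$ of $q$.*

*Proof.* Condition on the history up to the first time that $\|m(t)\|_N^2=q$. The conditional law of $m(T)$ has a mean $v$ with $\|v\|_N^2=q$. Its covariance $\Gamma$ satisfies $\operatorname{tr}\Gamma\le(1-q)N$ and $\|\Gamma\|_{\rm op}\le\operatorname{tr}\Gamma/p$. The overlap of two independent samples has mean $q$ and variance $(2v^T\Gamma v+\operatorname{tr}\Gamma^2)/N^2\le1/p$. Draw $y$ samples, and apply Chebyshev's inequality and a union bound. ∎

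### C. Upper bound: from martingales to plans

Although the martingale depends on $\xi$ in an arbitrary way, it obeys the same budget as the controls in eq. (3). The proof is in Appendix A.

**Lemma 2.** *For every $\epsilon>0$ there is $p$ such that w.h.p., for all $\Sigma\in\mathcal F_p$, the vectors $a_i=\sqrt{\Sigma_{ii}}$ and $\sigma_\mu=\sqrt{(\xi\Sigma\xi^T)_{\mu\mu}}$ satisfy*
$$\|\sigma-1\|_N^2\le\bar a^2+\epsilon.$$

We need a discrete version of a control that can start anywhere. Fix $L$, put $\tau=1/L$, and let $Z_1,\dots,Z_L$ be independent scalar standard Gaussians. A *plan starting at time $j$* consists of vectors $a_\ell\in\mathbb R_+^N$ and $b_\ell\in\mathbb R^M$ for $j<\ell\le L$. They are functions of $(\omega,Z_{j+1},\dots,Z_{\ell-1})$ and satisfy
$$\mathbb E\|a_\ell\|_N^2=1,\qquad\mathbb E\|b_\ell\|_N^2\le1.\tag{5}$$
Put
$$\gamma_\ell=\mathbb E\bar a_\ell,\qquad U=\sqrt\tau\sum_\ell a_\ell Z_\ell,\qquad V=\sqrt\tau\sum_\ell(1+\gamma_\ell b_\ell)Z_\ell.$$
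The *loss at $m$* is
$$\big(\mathbb E\operatorname{dist}(m+U,\{\pm1\}^N)^2\big)^{1/2}+\big(\mathbb E\operatorname{dist}(\xi m+V,I_K^M)^2\big)^{1/2}.\tag{6}$$
It depends only on the laws of the individual entries.

The plan is *$B$-regular* if $1/B\le a_{\ell,i}\le B$ and $|b_{\ell,\mu}|\le B$, and every entry has $Z$-gradient bounded by $B(1+\|Z\|_2)^B$. A step with $a_\ell=1$ and $b_\ell=0$ is *idle*.

**Proposition 1.** *For all $K,\epsilon>0$ there are $L\ge\epsilon^{-2}$, $B$, $p$ and $\epsilon_0>0$ such that the following holds w.h.p. Whenever $\operatorname{ind}X\ge p$ and $\mathcal E_K\le\epsilon_0$ on $X$, there are points $m^0=0,m^1,\dots,m^{L-1}\in P_K$ with*
$$\|m^{j+1}-m^j\|_N\le2\sqrt\tau,\qquad\operatorname{dist}(m^{L-1},X)\le2\sqrt\tau.$$
*For each $j$ there is a $B$-regular plan $\pi_j$, starting at time $j$, with loss at most $\epsilon$ at $m^j$. The plan $\pi_{L-1}$ is a single idle step.*

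The plans are read off from one sample path of the martingale (Appendix B). If we use part of the label to draw a row and a column uniformly, $\pi_0$ becomes a control with the same loss. For $K<K_*$ the losses of controls are bounded away from zero, and we conclude the following.

**Upper Bound.** *If $K<K_*(\alpha)$, there are $p$ and $\epsilon_0>0$ such that w.h.p. $\operatorname{ind}\{\mathcal E_K\le\epsilon_0\}<p$.*

## IV. Connecting the sets of large index

### A. Running a plan

A plan can be carried out on the actual matrix, even if the plan and its starting point were chosen after seeing that matrix. The proof is in Appendix C.

**Lemma 3.** *Fix $K,L,B,\epsilon$. There are a seeded procedure $\operatorname{Run}(\xi,m,\pi)$, a number $d>0$, and a set $\mathcal G$ containing $\xi$ w.h.p., with the following properties. The difference $\operatorname{Run}-m$ does not depend on $m$, and vanishes for the empty plan. Uniformly over $\xi,\xi'\in\mathcal G$, $m\in P_K$ and $B$-regular plans, each statement below holds with probability $1-o(1)$ over the seed.*

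1. *The output satisfies $\mathcal E_K\le\epsilon+$ the loss of $\pi$ at $m$.*
2. *Suppose that $\pi,\pi'$ start at the same time, that $\|\xi-\xi'\|_{\rm op}\le d$, and that $\mathbb E\|a_\ell-a'_\ell\|_N^2+\mathbb E\|b_\ell-b'_\ell\|_N^2\le d$ for all $\ell$. Then $\operatorname{Run}(\xi,m,\pi)$ and $\operatorname{Run}(\xi',m,\pi')$ are within $\epsilon$.*
3. *Prefixing an idle step changes the output by at most $2\sqrt\tau$.*

*The procedure uses a bounded number of matrix-vector products and entrywise operations.*

### B. Mixing two plans

A large index alone cannot force uniqueness, as two orthogonal spheres show. The additional input is that good plans can be deformed into each other. The columns are mixed at random, while the rows are averaged.

**Lemma 4.** *Let $\pi^0,\pi^1$ be $B$-regular plans with the same starting time and with loss at most $\epsilon$ at $m$. They are joined by $B$-regular plans $\pi^\beta$, $0\le\beta\le1$, with loss at most $2\epsilon$ at $m$. The coefficients of $\pi^\beta$ and $\pi^{\beta'}$ differ by at most $C_B|\beta-\beta'|$ in mean square.*

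*Proof.* Enlarge the label by an independent uniform variable $\omega'$. Use all the coefficients $a^1_\ell$ if $\omega'<\beta$, and all the $a^0_\ell$ otherwise. Then $\gamma_\ell^\beta=(1-\beta)\gamma_\ell^0+\beta\gamma_\ell^1$. Set
$$b_\ell^\beta=\frac{(1-\beta)\gamma_\ell^0\,b_\ell^0+\beta\gamma_\ell^1\,b_\ell^1}{\gamma_\ell^\beta}.$$
This is a convex combination, so eq. (5) and regularity are preserved.

The law of $U^\beta$ is a mixture of the laws of $U^0$ and $U^1$. Also $V^\beta=(1-\beta)V^0+\beta V^1$, and $I_K^M$ is convex. Each term of eq. (6) is thus at most $\epsilon$. The continuity estimate follows from $1/B\le a^0_\ell,a^1_\ell\le B$. ∎

**Proposition 2.** *For all $K,\epsilon>0$ there are $p$ and $\epsilon_0>0$ such that the following holds w.h.p. Any two sets of index at least $p$ contained in $\{\mathcal E_K\le\epsilon_0\}$ are joined inside $\{\mathcal E_K\le\epsilon\}$ by a polygonal path. The number of segments is bounded independently of $N$.*

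*Proof.* Apply Proposition 1 to one of the sets, $X$, and use a common seed for all runs. Let $\pi_j'$ be an idle step followed by $\pi_{j+1}$. Both $\pi_j$ and $\pi'_j$ start at time $j$ and have loss at most $C\epsilon$ at $m^j$.

Join them by Lemma 4, and run the intermediate plans from $m^j$ on a fine but fixed grid of values of $\beta$. By Lemma 3, the outputs have $\mathcal E_K\le C\epsilon$, and consecutive ones are within $\epsilon$. The run of $\pi'_j$ from $m^j$ is within $4\sqrt\tau$ of the run of $\pi_{j+1}$ from $m^{j+1}$. The run of $\pi_{L-1}$ from $m^{L-1}$ is within $4\sqrt\tau$ of $X$. We obtain a chain from $\operatorname{Run}(\xi,0,\pi_0)$ to $X$.

Do the same for the second set. Both initial plans have loss at most $\epsilon$ at the origin, so Lemma 4 joins their runs as well. The number of runs is bounded, so some seed works for all of them. Linear interpolation gives a path on which $\mathcal E_K\le C\epsilon$. Replace $\epsilon$ by $\epsilon/C$. ∎

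### C. From approximate solutions to single flips

The next lemma turns approximate paths and spheres into exact ones. The proof is in Appendix D.

**Lemma 5.** *Let $K'<K$. There is $\epsilon_1>0$ such that, for every $\epsilon\le\epsilon_1$ and every fixed $k$, the following holds w.h.p. Let $Y\subset\{\mathcal E_{K'}\le\epsilon\}$ be any union of at most $N^2$ simplices of dimension at most $k$. There is an odd continuous map $R:\mathbb R^N\setminus\{0\}\to\mathbb R^N$ that fixes $S_{K'}$ and satisfies*
$$R(Y)\subset Q_K,\qquad\|R(m)-m\|_N\le C\sqrt\epsilon\quad(m\in Y).$$
*For a single point $m$, a randomized polynomial-time algorithm computes such an $R(m)$ with probability $1-o(1)$.*

## V. Stable algorithms

### A. Lower bound: spheres from sign symmetries

Changing the sign of a row preserves the solutions. Changing the sign of a column reflects them. We apply these symmetries gradually, with only a few rows and columns in transition at a time.

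**Lemma 6.** *Suppose that $\mathcal A$ is $\epsilon$-stable, with $\epsilon<1$, and that $\mathcal E_K(\mathcal A(\xi))\le\epsilon$ w.h.p. For every $k\ge1$, w.h.p. $\mathcal A(\xi)$ lies in the image of an odd piecewise affine map $\mathbb S^k\to\{\mathcal E_K\le C\epsilon\}$ with at most $N$ simplices. The constant $C$ does not depend on $k$.*

*Proof.* Put $n=\lceil k/\epsilon^2\rceil$. For $u\in\mathbb S^k$ and $1\le l\le n$, let
$$s_l(u)=\operatorname{clip}\big(\Lambda(u_0+u_1l+\dots+u_kl^k)\big).$$
A nonzero polynomial of degree at most $k$ has at most $k$ roots. By compactness we can choose $\Lambda\ge1$ so that, for every $u$, at most $k$ of these numbers differ from $\pm1$. Extend $s_l$ periodically in $l$. With an independent copy $\xi'$, define
$$\lambda_{\mu i}=s_\mu s_i,\qquad\xi(u)_{\mu i}=\lambda_{\mu i}\xi_{\mu i}+\sqrt{1-\lambda_{\mu i}^2}\,\xi'_{\mu i},\qquad F(u)=s(u)\,\mathcal A(\xi(u)).$$
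Each $\xi(u)$ has the law of $\xi$, and $\xi(-u)=\xi(u)$. Hence $F$ is odd. Also $F(1,0,\dots,0)=\mathcal A(\xi)$.

Fix $u$. We can write $\xi_{\mu i}=\lambda_{\mu i}\xi(u)_{\mu i}+\sqrt{1-\lambda_{\mu i}^2}\,\zeta_{\mu i}$, with $\zeta$ a copy of $\xi$ independent of $\xi(u)$. Therefore
$$(\xi F(u))_\mu=s_\mu\big(\xi(u)\,[s^2\mathcal A(\xi(u))]\big)_\mu+G_\mu.$$
The $G_\mu$ are conditionally independent centered Gaussians, with variances at most one and average variance at most $C\epsilon^2$. Multiplying by $s^2$ moves the output by at most $C\epsilon$. Multiplying by $s_\mu$ does not increase the distance to $I_K$. Thus $\mathcal E_K(F(u))\le C\epsilon$ w.h.p.

Take a symmetric triangulation of $\mathbb S^k$ with mesh $d$ and $O(d^{-k})$ simplices, having $(1,0,\dots,0)$ as a vertex. For adjacent vertices $u,u'$, corresponding entries of $\xi(u)$ and $\xi(u')$ have correlations
$$\rho_{\mu i}\ge1-2|\lambda_{\mu i}(u)-\lambda_{\mu i}(u')|\ge\rho:=1-C_{k,\epsilon}\,d.$$
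Since $1+\rho_{\mu i}\ge2\rho^2$, there is a third Gaussian matrix that is exactly $\rho$-correlated with both.

By eq. (2) and the triangle inequality, $\|F(u)-F(u')\|_N\le3\epsilon$ on all edges, except with a probability whose limit superior tends to zero with $d$. Extend $F$ affinely from the vertices. Since $d$ is arbitrary, the required map exists w.h.p. ∎

Now let $K_*<K'<K$. By Appendix E there are regular plans, built from fixed scalar functions, whose loss at the origin for $K'$ is arbitrarily small. Run one and clip the output. Lemma 3 shows that this algorithm is stable, because $\|\xi-\xi^\rho\|_{\rm op}\le C\sqrt{1-\rho}$ w.h.p.

Apply Lemma 5 to its output, and take a vertex of the resulting face. This gives an exact solution at an arbitrarily small distance, so stability is preserved. Applying Lemma 5 instead to the sphere of Lemma 6 gives an odd map $\mathbb S^k\to Q_K$, whose image lies in one component. We have proved the following.

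**Lower Bound.** *If $K>K_*(\alpha)$, the largest index of a cluster of $S_K$ tends to infinity in probability. For every $\epsilon>0$, an $\epsilon$-stable polynomial-time algorithm finds a point of $S_K$ w.h.p.*

### B. Proof of the theorem

For $K<K_*$, both claims follow from the Upper Bound: apply it to $Q_K$ and to the sphere of Lemma 6.

For $K>K_*$, put $K_0=(K+K_*)/2$. Let $\mathcal C_0$ be a cluster of $S_{K_0}$ of largest index, with ties broken lexicographically. Define $\mathcal W$ as the cluster of $S_K$ containing $\mathcal C_0$. Both indices diverge by the Lower Bound. Corollary 1 then gives (d), since every point of $Q_K$ is within $o(1)$ of a vertex of its face.

For (a) and (b) we may assume $K'\ge K_0$. Take $\epsilon_1$ from Lemma 5. Then take $p$ and $\epsilon_0\le\epsilon_1$ from Proposition 2, for $K'$ and accuracy $\epsilon_1$.

To prove (b), let $\mathcal C$ be a cluster of $S_{K'}$ of index at least $p$. Proposition 2 joins its faces to those of $\mathcal C_0$. Extend the path within its two end faces to vertices. Lemma 5 maps it into $Q_K$ and fixes those vertices. Hence $\mathcal C\subset\mathcal W$.

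To prove (a), choose $\epsilon$ so small that Lemma 6 gives the image $X$ of a $p$-sphere, through $\mathcal A(\xi)$, inside $\{\mathcal E_{K'}\le\epsilon_0\}$. Proposition 2 joins $X$ to a face of $\mathcal C_0$, and thus to a vertex. The union of $X$ and this path is connected. Lemma 5 maps it into $Q_K$, fixing both that vertex and $\mathcal A(\xi)$. Hence $\mathcal A(\xi)\in\mathcal W$.

Part (c) follows from (a) and the Lower Bound at $K_0$.

For (e), fix $K'<K_1<K_2<K$ and $w\in\mathcal W\cap S_{K'}$. Put $\theta=e^{-c_1/r}$ with $c_1$ small. Obtain $w'$ by flipping each spin of $w$ independently with probability $r-2\theta$. Each entry of $\xi w'$ has mean in $I_{K'}$ and variance at most $8r$. By eq. (1) and the inequalities of Bernstein and Markov, $\mathcal E_{K_1}(w')\le Ce^{-c/r}$ with probability at least $1/2$.

Let $H_2$ be the binary entropy. There are then at least $\exp(N[H_2(r-2\theta)-o(1)])$ such points $w'$ within Hamming distance $(r-\theta)N$ of $w$. By Lemma 5, each is within Hamming distance $\theta N$ of some $w''\in S_{K_2}$.

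On the segment from $w$ to $w''$ we have $\mathcal E_{K_2}\le C\sqrt r$. A second use of Lemma 5 gives $w''\in\mathcal W$. Each $w''$ is counted at most $e^{NH_2(\theta)}$ times, and the ball has at most $e^{NH_2(r)}$ points. Since $H_2(r)-H_2(r-2\theta)+H_2(\theta)\le e^{-c/r}$ for a smaller $c$, the claim follows. ∎

## VI. Conclusions

In the symmetric binary perceptron, stable algorithms that leave a positive margin all find the same cluster. It can be recognized from the solution sets alone, it contains ultra-dense regions, and it persists up to the algorithmic threshold. The proof uses two features of the model. Sign symmetry turns an algorithm into a sphere, and convexity of the constraints allows two plans to be mixed.

The result has limits. We do not prove uniqueness among all clusters of full diameter, and we do not remove the slack $K'<K$. We do not identify $\alpha_*$ with the local entropy transition $\alpha_U$ of ref. [4], and we prove no hardness for unstable algorithms. The growth rate of the index is open. So is the corresponding theorem for the standard perceptron, which has no antipodal symmetry.

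## Appendix A: Two uniform estimates

### 1. Proof of Lemma 2

Fix partitions of the columns into blocks $I$ and of the rows into blocks $J$, with at most $n$ blocks each. For $\|v\|_2=1$, put
$$F(v)^2=\sum_J\Big(\|(\xi v)_J\|_2-\sqrt{|J|/N}\Big)^2,\qquad G(v)=\sum_I\sqrt{|I|/N}\,\|v_I\|_2.$$
Let $g\in\mathbb R^N$ and $g'\in\mathbb R^J$ be independent standard Gaussian vectors. For any real $\lambda$ and any deterministic continuous $f$,
$$\mathbb E\max_v\big[\lambda\|(\xi v)_J\|_2+f(v)\big]\le\mathbb E\max_v\Big[\frac{\lambda\|g'\|_2+|\lambda|\,g\cdot v}{\sqrt N}+f(v)\Big].$$
This is the Sudakov–Fernique inequality for $\lambda\ge0$, and Gordon's min-max inequality [13] for $\lambda<0$.

Apply it to one block at a time, conditioning on the rest. If $\sum_J\lambda_J^2=1$, we get
$$\mathbb E\max_v\Big[\sum_J\lambda_J\Big(\|(\xi v)_J\|_2-\sqrt{|J|/N}\Big)-G(v)\Big]\le\sqrt{\frac nN}+\mathbb E\max_v\Big[\frac{g\cdot v}{\sqrt N}-G(v)\Big]\le C\sqrt{\frac nN}.$$
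The last step uses $g\cdot v\le\sum_I\|g_I\|_2\|v_I\|_2$. Gaussian concentration and a finite net of vectors $(\lambda_J)$ give $\mathbb E\max_v(F-G)_+=o(1)$, uniformly over the partitions.

To treat all partitions at once we average over orthogonal vectors, as in refs. [14]. Let $\Theta$ be the maximum of $p^{-1}\sum_l(F-G)_+(v_l)$ over orthonormal $v_1,\dots,v_p$. Its mean is $o(1)$. It is $p^{-1/2}$-Lipschitz in $\xi$ for the Frobenius norm, since
$$p^{-1}\sum_l\|(\xi-\xi')v_l\|_2\le p^{-1/2}\|\xi-\xi'\|_F.$$
Thus $\mathbb P[\Theta>2t]\le e^{-pNt^2/2}$. For $p$ large in terms of $n$ and $t$, this permits a union bound over the $n^{N+M}$ pairs of partitions.

Any $\Sigma\in\mathcal F_p$ can now be written as $N\,\mathbb E_v vv^T$, with $\mathbb E_v(F-G)_+\le2t$. Since $F$ and $G$ are bounded, $\mathbb E_vF^2\le\mathbb E_vG^2+Ct$. Let $a_I$ and $\sigma_J$ be the root mean squares on the blocks. The inequalities of Jensen and Minkowski give
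$$\sum_J\frac{|J|}N(\sigma_J-1)^2\le\Big(\sum_I\frac{|I|}Na_I\Big)^2+Ct.\tag{7}$$

Choose the blocks by sorting the $a_i$, and separately the $\sigma_\mu$, into intervals of length $t$, with one last block for values above $1/t$. The last blocks have size at most $Ct^2N$. By Cauchy–Schwarz, the sums $\sum_I|I|a_I/N$ and $\sum_J|J|\sigma_J/N$ are then within $Ct$ of $\bar a$ and $\bar\sigma$. Expanding the square on the left of eq. (7) proves the lemma. ∎

### 2. Distance to the polytope

For fixed $K'>0$, w.h.p.
$$\operatorname{dist}(m,P_K)\le C\,\mathcal E_K(m)\qquad\text{for all }m\text{ and all }K\ge K'.\tag{8}$$
This follows from a Kashin representation [15]. A similar correction is used in ref. [10].

Let $D$ be the set of Euclidean unit vectors $\lambda\in\mathbb R^M$ with $\|\lambda\|_1\le c\sqrt N$. For large $s$ and then small $c$,
$$\mathbb E\max_{\lambda\in D}g\cdot\lambda\le sc\sqrt N+\big(M\,\mathbb E(|g_1|-s)_+^2\big)^{1/2}\le\sqrt N/4.$$
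Gordon's inequality gives $\mathbb E\min_D\|\xi^T\lambda\|_1\ge(\sqrt{2/\pi}-1/4)\sqrt N$. By concentration, w.h.p.
$$\|\xi^T\lambda\|_1+\|\lambda\|_1\ge c\sqrt N\|\lambda\|_2\quad\text{for all }\lambda.$$
By duality, every $e\in\mathbb R^M$ can be written as $\xi v+e'$, with $\|v\|_\infty,\|e'\|_\infty\le\theta:=\|e\|_N/c$.

Let $w$ be a vertex nearest to $m$, and let $e$ be $\xi w$ minus its projection onto $I_K^M$. Then $\theta\le C\mathcal E_K(m)$. The point $(w-v)/(1+\theta\max\{1,1/K'\})$ lies in $P_K$ and is within $C\theta$ of $w$. This proves eq. (8).

## Appendix B: Proof of Proposition 1

We choose a small $\eta$, then a large $L$, then $\epsilon_0$ and $p$. Constants $C_\eta$ do not depend on $L$, $p$ or $N$.

*A sample path.* Project $X$ onto $P_K$. The projection is odd and continuous, and by eq. (8) it moves points by at most $C\epsilon_0$. Apply Lemma 1 to the image. By convexity, $m(t)\in P_K$ for $t\le T$. Also $\mathbb ET\le1$.

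Let $\chi(x)=(\pi\eta)^{-1}\operatorname{sech}(x/\eta)$, and define
$$\phi_t(x)=\frac1N\sum_i\chi(x-m_i(t)),\qquad\Phi_t(x)=\frac1N\sum_i(\Sigma_t)_{ii}\,\chi(x-m_i(t)).$$
Define $\psi_t,\Psi_t$ in the same way from $\xi m(t)$ and $\xi\Sigma_t\xi^T$. We use that $\chi(x+x')\le e^{|x'|/\eta}\chi(x)$, and that $|\chi^{(r)}|\le C_\eta\chi$ for $r\le3$.

Stop all processes at $T$. By Itô's formula, $\phi_t(x)-\frac12\int_0^t\Phi_s''(x)\,ds$ is a martingale whose bracket grows at rate at most $C_\eta\chi(x)^2/p$. The same holds for $\psi,\Psi$. For $t\ge s$, the process $\|m(t)-m(s)\|_N^2-(t-s)$ is a martingale with rate at most $16/p$.

Write $m^j=m(j\tau)$, $\phi^j=\phi_{j\tau}$ and $\psi^j=\psi_{j\tau}$. Let $\Phi^\ell,\Psi^\ell$ be the averages of $\Phi_t,\Psi_t$ over $[(\ell-1)\tau,\ell\tau]$. For small $\epsilon_0$ and large $p$, Doob's inequality and Fubini's theorem give a sample path on which
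$$|T-1|\le\tau/2,\qquad\|m(t)-m^j\|_N^2\le2\tau\quad\text{for }j\tau\le t\le T\wedge(j+\tfrac32)\tau,\tag{9}$$
$$\big\|\phi^\ell-\phi^{\ell-1}-\tfrac\tau2(\Phi^\ell)''\big\|_{L^1}+\big\|\psi^\ell-\psi^{\ell-1}-\tfrac\tau2(\Psi^\ell)''\big\|_{L^1}\le\tau^2\quad(1\le\ell<L).\tag{10}$$
Fix this path. Eq. (9) gives the required distances.

*The budget.* Lemma 2 and Cauchy–Schwarz give
$$\int(\sqrt{\Psi_t}-\sqrt{\psi_t})^2\le\Big(\int\sqrt{\Phi_t\phi_t}\Big)^2+\tau.$$
By eq. (9), $\phi_t$ and $\psi_t$ move by at most $C_\eta\sqrt\tau$ in $L^1$ during each interval. Replacing them by their initial values therefore costs $C_\eta\tau^{1/4}$. After this replacement the left side is convex in $\Psi_t$ and the right side is concave in $\Phi_t$, so we can average over the interval.

With $A_\ell=\sqrt{\Phi^\ell/\phi^{\ell-1}}$ and $D_\ell=\sqrt{\Psi^\ell/\psi^{\ell-1}}$, this gives
$$\int A_\ell^2\,\phi^{\ell-1}=1,\qquad\int(D_\ell-1)^2\,\psi^{\ell-1}\le\Big(\int A_\ell\,\phi^{\ell-1}\Big)^2+C_\eta\tau^{1/4}.\tag{11}$$
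All translates of $\chi$ involved have bounded centers. Hence $A_\ell$, $D_\ell$ and their first three derivatives are bounded by $C_\eta$, and $A_\ell\ge1/C_\eta$.

*Scalar chains.* Fix $j$, and use the label to generate a variable $\zeta$ with density $\chi$. For each column $i$ and row $\mu$, start from $x_j=m_i^j+\zeta$ and $x'_j=(\xi m^j)_\mu+\zeta$. For $j<\ell<L$, set
$$x_\ell=x_{\ell-1}+\sqrt\tau A_\ell(x_{\ell-1})Z_\ell,\qquad x'_\ell=x'_{\ell-1}+\sqrt\tau D_\ell(x'_{\ell-1})Z_\ell.$$
The transition operator of the first chain sends $f$ to $f+\frac\tau2A_\ell^2f''$, up to an error $C_\eta\tau^{3/2}\|f\|_{C^3}$.

Products of at most $L$ such operators have norm at most $C_\eta$ on $C^3_b$. Indeed, the first three derivatives of the chain with respect to its starting point have bounded moments, by the Burkholder and Gronwall inequalities. Telescoping with eq. (10), and taking $i$ uniform, gives
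$$\Big|\mathbb Ef(x_\ell)-\int f\phi^\ell\Big|\le C_\eta\sqrt\tau\,\|f\|_{C^3}.\tag{12}$$
The same holds for $x'_\ell$ and the density $\psi^\ell/\alpha$.

*The plan.* Put $a_{\ell,i}=A_\ell(x_{\ell-1})$ and $b_{\ell,\mu}=(D_\ell(x'_{\ell-1})-1)/\mathbb E\bar a_\ell$. Make step $L$ idle. By eqs. (11) and (12), deterministic factors $1+O_\eta(\tau^{1/4})$ restore eq. (5). We apply these factors without changing the chains. They change $U$ and $V$ by $O_\eta(\tau^{1/4})$ in $L^2$. The resulting plan is $B$-regular for some $B=B(\eta,L)$.

The chains and the densities have fourth moments at most $C_\eta$. So eq. (12) extends to $(|x|-1)^2$ and $(|x|-K)_+^2$, with an error that vanishes as $\tau\to0$. The integrals of these two functions against $\phi^{L-1}$ and $\psi^{L-1}$, respectively, are at most $C(\eta^2+\tau)$. Removing $\zeta$ costs $C\eta$, and the idle step costs $C\sqrt\tau$. The loss is therefore at most $C\eta$ plus a term that vanishes with $\tau$, uniformly in $j$. ∎

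## Appendix C: Proof of Lemma 3

Here constants may also depend on $L$, $B$ and an integer $n$, except where stated.

### 1. One step

We use a linear form of incremental message passing [16, 9]. Uniformity in the weights comes from concentration of traces, as in the spectral rounding of ref. [10].

Let $a,b$ have entries bounded by $B$, and let $g=(g^1,\dots,g^n)$ be independent standard Gaussian vectors in $\mathbb R^N$. Start from $z^1=g^1$ and $h^0=0$, and iterate
$$h^r=\xi(az^r)-\bar a\,bh^{r-1},\qquad\hat z^{r+1}=\xi^T(bh^r)-\bar b\,az^r,\qquad z^{r+1}=\hat z^{r+1}+\sqrt{(1-\|b\|_N^2)_+}\;g^{r+1}.$$
Put $z=n^{-1/2}\sum_{r\le n}z^r$ and $h=n^{-1/2}\sum_{r\le n}h^r$. Summing the first relation gives the identity
$$\xi(az)=(1+\bar ab)\,h-n^{-1/2}\,\bar a\,bh^n.\tag{13}$$
Each of $z,h,h^n$ equals $\mathsf Tg$ for a matrix $\mathsf T=\mathsf T(\xi,a,b)$ of bounded operator norm. Telescoping matrix products gives
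$$N^{-1/2}\|\mathsf T-\mathsf T'\|_F\le C\big(\|\xi-\xi'\|_{\rm op}+\|a-a'\|_N+\|b-b'\|_N^{1/2}\big).\tag{14}$$

We claim that w.h.p., uniformly over $\|a\|_N=1$ and $\|b\|_N\le1$, all three matrices satisfy
$$\frac1N\sum_i|(\mathsf T\mathsf T^T)_{ii}-1|=o(1).\tag{15}$$

First take deterministic weights, along a subsequence on which their empirical laws converge. We apply the state evolution theorem [17], conditionally on $g$. For this iteration it states that, in pseudo-Lipschitz averages, $(h^r)$ and $(\hat z^r)$ can be replaced by centered Gaussian arrays. These are i.i.d. across entries, independent of $g$, and have covariances
$$\mathbb Eh^rh^s=\mathbb Ez^rz^s,\qquad\mathbb E\hat z^{r+1}\hat z^{s+1}=\lim\|b\|_N^2\;\mathbb Eh^rh^s.$$
In the degenerate case $\|b\|_N\to0$ the same conclusion is immediate, since $\hat z^r\to0$. By induction, $\mathbb Ez^rz^s=\mathbb Eh^rh^s=\delta_{rs}$.

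Quadratic forms in $g$ concentrate given $\xi$. Therefore, for any deterministic signs $s_i$,
$$\frac1N\sum_is_i\big((\mathsf T\mathsf T^T)_{ii}-1\big)\longrightarrow0\quad\text{in probability.}$$
On $\{\|\xi\|_{\rm op}\le C\}$, this quantity is $CN^{-1/2}$-Lipschitz in $\xi$ for the Frobenius norm. Within that set, a deviation of size $t$ thus has probability at most $2e^{-ct^2N^2}$. A union bound over the signs, and over a net of $e^{O(N)}$ weights, proves eq. (15). By eq. (14), it remains valid if the normalizations hold only up to $o(1)$.

Let $\mathcal G$ be the set on which eqs. (1) and (15) hold.

### 2. The whole plan

The seed consists of independent labels for all rows and columns, and an independent $g$ for every step $\ell$. At step $\ell$, evaluate $a_{\ell,i}$ on the label and the earlier values $z_{\ell',i}$ of column $i$. Evaluate $b_{\ell,\mu}$ on the label and the earlier values $h_{\ell',\mu}$ of row $\mu$. With these weights, generate $z_\ell,h_\ell$ as above. The output is
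$$\operatorname{Run}(\xi,m,\pi)=m+\sqrt\tau\sum_\ell a_\ell z_\ell.$$
Statement 3 is immediate, since $z_\ell$ is a standard Gaussian vector in an idle step.

Consider functions $f_i$ of the label and history of column $i$, whose values and gradients have a common polynomial bound in the history. We claim that $N^{-1}\sum_if_i$ is within $o(1)$ of its mean under independent standard Gaussian histories, with probability $1-o(1)$. The same claim holds for the rows.

We argue by induction on the steps. For the labels alone, use Chebyshev's inequality. At the next step, the induction hypothesis gives
$$\|a_\ell\|_N=1+o(1),\qquad\|b_\ell\|_N\le1+o(1),\qquad\bar a_\ell=\gamma_\ell+o(1).$$
Given the past, $z_\ell$ is Gaussian with bounded covariance norm. The Poincaré inequality bounds the expected conditional variance of the average by $O(1/N)$. By eq. (15), replacing each $z_{\ell,i}$ by a standard Gaussian changes the conditional mean by $o(1)$. What remains is an average covered by the induction hypothesis. All errors are uniform over the plans, and the claim follows.

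Apply the claim to the two squared distances in eq. (6), and sum eq. (13) over the steps. The last terms of eq. (13) contribute at most $B\sqrt{\alpha L/n}+o(1)$. Taking $n$ large proves statement 1.

For statement 2, let $\Delta$ be the distance between the histories of the two runs before a step. Regularity, Cauchy–Schwarz and the claim bound the squared distance between their weights by $C(d+\Delta)+o(1)$. The next Gaussian seed is independent of both sets of weights. Eq. (14) and concentration then bound the distance between the new increments by $C(d+\Delta)^{1/4}+o(1)$. There are at most $L$ steps, so a small enough $d$ proves statement 2. ∎

## Appendix D: Proof of Lemma 5

We alternate projection with a continuous form of randomized rounding. Round $j=0,1,\dots$ uses
$$\delta_j=2^{-j}\epsilon,\qquad K_j=K'+\sum_{l<j}\delta_l^{1/4},$$
and is performed as long as $\delta_j\ge N^{-1/3}$. For small $\epsilon_1$, all $K_j$ are below $(K+K')/2$.

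Take independent standard Gaussian vectors $g_{j,i}\in\mathbb R^N$. For an initial point $m\ne0$, put
$$\vartheta_{j,i}=\operatorname{erf}\Big(\frac{g_{j,i}\cdot m}{\sqrt2\,\|m\|_2}\Big).$$
These thresholds are odd in $m$. For fixed $m$, they are independent and uniform on $[-1,1]$.

Start from $v^0=m$. Let $x^j$ be the projection of $v^j$ onto $P_{K_j}$, and set
$$v^{j+1}=\operatorname{clip}\big(Nx^j-(N-1)\vartheta_j\big).$$
Define $R(m)=\operatorname{clip}(2v^{\rm last})$. This map is odd and continuous, and it fixes $S_{K'}$. Computing it requires $O(\ln N)$ convex quadratic programs.

*One initial point.* Fix $m\in Y$, and suppose that $\mathcal E_{K_j}(v^j)\le\delta_j$. By eq. (8), the vector $d_i=1-|x_i^j|$ satisfies $\|d\|_N\le C\delta_j$.

Given the past, the entries of $v^{j+1}$ are independent. They have means $x_i^j+O(1/N)$ and variances at most $2d_i+O(1/N)$. Each differs from $\pm1$ with probability at most $1/(N-1)$.

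By eq. (1) and Cauchy–Schwarz, every entry of $\xi v^{j+1}$ has variance at most $C\delta_j$. Its mean is within $CN^{-1/2}$ of $I_{K_j}$. By Bernstein's inequality, a deviation of size $s\ge\delta_j^{1/4}/2$ has probability at most $2\exp(-cs\,\delta_j^{-3/4})$. Therefore
$$\mathbb E\operatorname{dist}(\xi v^{j+1},I_{K_{j+1}}^M)\le Ce^{-c/\sqrt{\delta_j}}\le\delta_j/8.$$

This distance is a convex function of $v^{j+1}$, with Euclidean Lipschitz constant $CN^{-1/2}$. By Talagrand's concentration inequality for convex functions of bounded independent variables, it exceeds $\delta_j/4$ with probability at most $Ce^{-cN\delta_j^2}$. Except with probability $e^{-N^{1/8}}$, at most $N^{1/8}$ entries differ from $\pm1$. Together these bounds give $\mathcal E_{K_{j+1}}(v^{j+1})\le\delta_{j+1}$. Hoeffding's inequality also gives $\|v^{j+1}-v^j\|_N\le C\sqrt{\delta_j}$, except with probability $e^{-cN\delta_j^2}$.

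In the last round $\delta_j<2N^{-1/3}$. The Bernstein bound then puts every entry of $\xi v^{\rm last}$ in $I_{(K+K')/2}$, except with probability $2Me^{-cN^{1/6}}$. The smallest face containing $v^{\rm last}$ has dimension at most $N^{1/8}$, so by eq. (1) it lies in $Q_K$. The total displacement is at most $C\sqrt\epsilon$. The total failure probability is at most $e^{-N^{1/9}}$.

*All initial points.* With probability $1-o(1)$, every $g_{j,i}$ has norm at most $N$. Then $m\mapsto v^{\rm last}$ has Lipschitz constant at most $e^{C\ln^2N}$ on $Y$. Choose a net of $Y$ with $e^{C(k+1)\ln^2N}$ points, so that each output is within $1/N$ entrywise of the output at a net point.

By a union bound, some choice of the $g_{j,i}$ succeeds at all net points. For any $m\in Y$, the final clipping puts $R(m)$ in the face of $Q_K$ that belongs to the nearby net point. The displacement bound is also preserved. ∎

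## Appendix E: Properties of the threshold

*Approximation.* Consider step processes whose values are bounded smooth functions of the past grid increments, with bounded gradients, and step functions of the label. They are dense among progressively measurable processes in $L^2(dt\times\mathbb P)$.

Truncate the approximants of $a$ to $[1/B,B]$, and rescale at each step to restore eq. (5). For $B\to\infty$ this preserves convergence. The means $\mathbb Ea_t$ converge in $L^2(dt)$, so $U$ and $V$ converge by the Itô isometry. The loss of any control is thus approached by regular plans that use the same functions for all columns and for all rows.

*Finiteness.* Take a Brownian motion absorbed at $\pm1$, and reparametrize time so that its second moment is $t$. Let $\varpi_t\ge1-t$ be its survival probability. It is then driven by $a_t=\mathbb 1_{\rm alive}/\sqrt{\varpi_t}$, with $|U|=1$ and $(\mathbb Ea_t)^2\ge1-t$.

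On each interval $[1-2^{-j},1-2^{-j-1})$, run $V$ with volatility $\sigma_t=1$ until its increment reaches $\pm(1-2^{-1/4})2^{-j/4}K$. Use $\sigma_t=0$ for the rest of that interval. Then $|V|\le K$. The fourth-moment maximal inequality gives $\mathbb P[\sigma_t=0]\le C(1-t)/K^4$, with $C$ absolute. So $b_t=(\sigma_t-1)/\mathbb Ea_t$ is admissible when $C\alpha\le K^4$. Hence $K_*(\alpha)\le C\alpha^{1/4}$.

*Convexity.* Put $s=\alpha^{-1/2}$ and write $b=se$, with $\mathbb Ee_t^2\le1$. Given controls for $(s_0,K_0)$ and $(s_1,K_1)$, let $s=(1-\lambda)s_0+\lambda s_1$. Mix the pairs $(a,e)$ as in Lemma 4, with $\beta=\lambda s_1/s$. The result has $V=(1-\lambda)V^0+\lambda V^1$. Therefore $K_*$ is convex in $s$. It is also nonincreasing in $s$.

The Lower Bound and the first moment bound give $\ln2+\alpha\ln\operatorname{erf}(K_*/\sqrt2)\ge0$. Thus $K_*>0$, and $K_*\to\infty$ as $\alpha\to\infty$. A positive convex function of $s$ that tends to zero at infinity is continuous and strictly decreasing. Hence $\alpha\mapsto K_*(\alpha)$ is an increasing bijection of $(0,\infty)$. ∎
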